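\documentclass[journal, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\round}{round}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Sharp Measurement Exponents for Uniform Sparse Recovery in $L$
Streaming Passes over a Wide Gaussian Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine, up to a logarithmic factor, how many
measurements are needed to recover all $k$-sparse signals of bounded
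dynamic range in $L$ small-memory passes over a wide $n\times d$ Gaussian
dictionary. Using a two-index extension of the global 2-coherence, we show
that for fixed $L$, stagewise orthogonal matching pursuit succeeds with
$n=O(k^{2L/(2L-1)}\ln d)$. Conversely, suppose that $d$ is at least a
sufficiently large power of $k$ and that $n\le k^{2L/(2L-1)}/25$. Then every
algorithm that reads the atoms $L$ times in a fixed order and keeps at most
$d/k^2$ bits fails, whatever its running time. This holds for every fixed
dynamic range larger than one. If the nonzero entries are exactly $\pm1$,
a different law holds in the same model: for $\ln k=o(\ln d)$ there is a
sharp threshold at $n=2k^{2^L/(2^L-1)}\ln d$.
\end{abstract}

\section{Introduction}

Compressive sensing \cite{CRT,Don} seeks a vector $a\in\mathbb{R}^d$ with
at most $k$ nonzero entries from $n\ll d$ measurements $f=\Phi a$. The
columns $\phi_1,\dots,\phi_d$ of the dictionary $\Phi$ are called atoms. A
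guarantee is \emph{uniform} if one dictionary serves all signals of a class
at once. Most such guarantees use the following constant from \cite{CT}.

\begin{defn}[Restricted Isometry Constant (RIC)]
The RIC $\delta_k$ of $\Phi$ is the least $\delta\ge0$ for which
$\big|\|\Phi a\|_2^2-\|a\|_2^2\big|\le\delta\|a\|_2^2$ whenever
$\|a\|_0\le k$.
\end{defn}

Orthogonal matching pursuit (OMP) and its weak version (WOMP) select one
atom per iteration. For atoms of unit norm, Yang and de Hoog \cite{YH}
introduced the global 2-coherence $\nu_k$, the largest value of
$\|\Phi_\Lambda^T\phi_i\|_2$ over $|\Lambda|\le k$ and $i\notin\Lambda$.
They proved that WOMP with parameter $\rho$ succeeds in $k$ iterations if
\begin{equation}\label{eq:YH}
  \sqrt{k}\,\nu_k<\rho(1-\delta_k).
\end{equation}
Mo \cite{Mo} later found the sharp bound $\delta_{k+1}<1/\sqrt{k+1}$ for
OMP. Zhang \cite{Zhang} showed that a constant RIC suffices if $30k$
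iterations are allowed.

The expensive part of an iteration is the pass over the $d$ atoms, and weak
and thresholded selection were proposed to reduce this cost \cite{BD,YHT}.
Stagewise OMP \cite{StOMP} accepts every atom above a threshold and stops
after a fixed number of passes. For a \emph{single} signal with entries of
comparable size, one pass over a Gaussian dictionary suffices with
$n=O(k\ln d)$ \cite{RSV}. Such results need not hold uniformly
\cite{Rauhut}. Uniformly, coherence conditions of the type \eqref{eq:YH}
give one pass with $n=O(k^2\ln d)$, and the RIC analyses in
\cite{DM,NT,BFH} give $O(\ln k)$ passes with $n=O(k\ln d)$.

This raises the question of how many measurements $L$ passes require, and
whether a method other than greedy selection can use them better. We study
it in the following model.

\begin{defn}\label{def:model}
An \emph{$L$-pass algorithm with $B$ bits} has free access to $f$ and to
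random coins. It is shown $\phi_1,\dots,\phi_d$, in this order, $L$ times.
Between atoms it retains a state of $B$ bits. The new state is an arbitrary
measurable function of the old state, the current atom, its place in the
stream, $f$ and the coins. The output is a function of the last state, $f$
and the coins. The algorithm has no other knowledge of $\Phi$.
\end{defn}

Let $\cS_k(R)$ be the set of $k$-sparse vectors whose nonzero entries have
magnitudes in $[1,R]$. For fixed $L$, fixed $R>1$ and a sufficiently wide
Gaussian dictionary, we show that the number of measurements needed with
$d/k^2$ bits is, up to a factor $O(\ln d)$,
\[
\begin{array}{c|cccc|c}
 L & 1&2&3&4&\text{general}\\ \hline
 \cS_k(R) & k^2&k^{4/3}&k^{6/5}&k^{8/7}&k^{2L/(2L-1)}\\
 \cS_k(1) & k^2&k^{4/3}&k^{8/7}&k^{16/15}&k^{2^L/(2^L-1)}
\end{array}
\]
Stagewise greedy algorithms attain both rows. The lower bounds are
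unconditional and apply to every algorithm of Definition~\ref{def:model}.
In the second row we also find the leading constant when $\ln k=o(\ln d)$.
From the third pass on, any fixed uncertainty in the amplitudes, however
small, changes the exponent.

To our knowledge neither law was known. The memory lower bounds for sparse
regression in \cite{SD} concern a stream of rows rather than atoms. Our
proofs adapt several known ideas: round and pass elimination \cite{NW,GM},
soft covering and planting \cite{HV,MNSZ}, tridiagonal hard instances
\cite{Nest}, and the analysis of OMP through projected dictionaries
\cite{HSIG}. Doubly exponential progress of the kind seen in the second row
is familiar from parallel maximum finding \cite{Val} and parallel peeling
\cite{JMT}. The main new step is to realize the hard instances inside a
typical Gaussian dictionary by the choice of the signal alone.

\section{Two-Index Coherence and Planted Dictionaries}

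A \emph{Gaussian dictionary} has independent $N(0,1/n)$ entries. All limits
are taken as $k\to\infty$ with $d\ge k$. An algorithm \emph{recovers} a
class $\cS$ if, with probability $1-o(1)$ over the Gaussian dictionary, it
returns $\supp(a)$ from $f=\Phi a$ for every $a\in\cS$. It \emph{fails on}
$\cS$ if, with probability $1-o(1)$ over the dictionary, there is an
$a\in\cS$ whose support it returns with probability $o(1)$ over its coins.

We begin with the index that governs the upper bounds. Write
$G=\Phi^T\Phi$, and let $\|\cdot\|$ be the spectral norm.

\begin{defn}
The \emph{two-index coherence} of $\Phi$ is
\[
  \nu_{s,j}:=\max_{|T|\le s,\ |\Omega|\le j}\|(G-I)_{\Omega T}\|.
\]
\end{defn}

For atoms of unit norm, $\nu_{1,1}$ is the mutual coherence and
$\nu_{k,1}=\nu_k$. Restricting to disjoint $T$ and $\Omega$ gives the
restricted orthogonality constant of \cite{CT}.

\begin{lem}\label{lem:coh}
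Every dictionary satisfies $\nu_{s,j}\le\delta_{s+j}$. For a Gaussian
dictionary, each of the following holds with probability $1-o(1)$.
\begin{enumerate}[a)]
\item $\delta_s\le9\sqrt{s\ln d/n}$ for all $s\le n/(9\ln d)$.
\item $\nu_{s,j}\le(1+o(1))\sqrt{2s\ln d/n}$, for given $s,j\ge1$ with
$j=o(s)$ and $s\ln d=o(n)$.
\end{enumerate}
\end{lem}

For the lower bounds we hide a structured set of atoms among independent
ones. We write $\gamma$ for the standard Gaussian measure in any dimension.

\begin{defn}[Planting]\label{def:plant}
Let $Y=(Y_0,\dots,Y_L)$ be a random $n\times K$ matrix with a density, where
$K\le k$ and the columns are split into nonempty \emph{levels} $Y_t$. Let
$x\in\mathbb{R}^K$ have nonzero entries; it may depend on $Y$. Put
$N=\lfloor d/k\rfloor$. Reserve $N$ consecutive positions for each column
of $Y$, starting with level $L$ and ending with level $0$. Place each
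column at an independent, uniformly chosen one of its positions. Fill all
other positions with independent standard Gaussian vectors, and call the
resulting $n\times d$ matrix $X$. The \emph{planted instance} is
\[
  \Phi=X/\sqrt n,\qquad f=Yx/\sqrt n=\Phi a,
\]
where $a$ carries $x$ at the chosen positions. For a set $J$ of columns of
$Y$, let $\ell_J$ be their joint density with respect to $\gamma$,
evaluated at those columns.
\end{defn}

The next two lemmas say when planting is undetectable, and when a pass can
uncover at most one level.

\begin{lem}\label{lem:hide}
Suppose that $D\ge1$, that $kD/N\to0$, and that
$\Pr(\ell_J>D^{|J|})\le k^{-2|J|}$ for every nonempty $J$. Then the total
variation distance between the law of $X$ and $\gamma$ tends to zero.
\end{lem}

\begin{lem}\label{lem:pass}
Suppose that for $1\le t\le L$ the level $Y_t$ has law $\gamma$ and is
independent of $(f,Y_0,\dots,Y_{t-2})$. Then an $L$-pass algorithm with $B$
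bits finds the support in the planted instance with probability at most
\[
  1/N+L^2\sqrt{2LB/N}.
\]
\end{lem}

\begin{cor}\label{cor:crit}
Suppose that the hypotheses of Lemmas~\ref{lem:hide} and \ref{lem:pass}
hold, that $L^5B/N\to0$, and that the planted vector $a$ lies in $\cS$ with
probability $1-o(1)$. Then every $L$-pass algorithm with $B$ bits fails on
$\cS$.
\end{cor}

Our basic instance is a ladder, in which each level cancels the correlation
of $f$ with the next level.

\begin{lem}\label{lem:ladder}
Let $k_0,\dots,k_L$ be positive integers with sum at most $k$, and let
$\alpha_0,\dots,\alpha_L>0$. For $0\le t<L$ put
\[
 \varrho_t=\frac{\alpha_{t+1}\sqrt{k_{t+1}}}{\alpha_t\sqrt{k_t}},\qquad
 \varrho=\max_t\varrho_t,\qquad \beta=\max_t\frac{\varrho_t^2}{k_t}.
\]
Suppose that $\varrho\le1/4$, that $L^5Bk/d\to0$, and that for some fixed
$\eta\in(0,1]$,
\begin{equation}\label{eq:budget}
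 \ln d-\frac{(1+\eta)n\beta}{2(1-2\varrho)}-\Big(2+\frac2\eta\Big)\ln k
 \to\infty .
\end{equation}
Then every $L$-pass algorithm with $B$ bits fails on the class of vectors
whose nonzero entries consist of $k_t$ copies of $\alpha_t$ for
$0\le t\le L$.
\end{lem}

\section{Main Results}

Algorithm~\ref{alg:st} is stagewise OMP \cite{StOMP} with a fixed
threshold. Algorithm~\ref{alg:rd} is a variant for integer signals, which
subtracts a rounded estimate instead of projecting. A dagger denotes the
pseudoinverse.

\begin{algorithm}
\caption{Stagewise OMP with a fixed threshold}\label{alg:st}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\Lambda:=\emptyset$, $r:=f$.
\FOR{$t=1,\dots,L$}
\STATE In one pass, add to $\Lambda$ every $i$ with
$|\langle r,\phi_i\rangle|\ge1/2$, and store these atoms;
\STATE $r:=f-\Phi_\Lambda\Phi_\Lambda^\dagger f$;
\ENDFOR
\STATE \textbf{Output:} the vector $\hat a$ that keeps the entries of
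$\Phi_\Lambda^\dagger f$ of magnitude at least $1/2$ and is zero elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Stagewise pursuit with rounding and threshold $\tau$}\label{alg:rd}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} $\hat a:=0$, $r:=f$.
\FOR{$t=1,\dots,L$}
\STATE In one pass, find $W:=\{i:|\langle r,\phi_i\rangle|\ge\tau\}$ and
store these atoms;
\STATE $z:=\round(\Phi_W^\dagger r)$, \ $\hat a_W:=\hat a_W+z$, \
$r:=r-\Phi_Wz$;
\ENDFOR
\STATE \textbf{Output:} $\hat a$.
\end{algorithmic}
\end{algorithm}

We first give guarantees for an arbitrary dictionary and perturbed data.

\begin{thm}\label{thm:det}
Let $f=\Phi a+w$ with $\|w\|_2\le\epsilon$, and let
$k=k_0\ge k_1\ge\dots\ge k_L=1$ be integers.
\begin{enumerate}[a)]
\item Let $a\in\cS_k(R)$, $\sum_{t=1}^L(k_t-1)\le k$, $\delta_{3k}\le1/2$
and $\epsilon\le1/5$. If
\begin{equation}\label{eq:condA}
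 R\sqrt{k_{t-1}}\,\big(\nu_{k_{t-1},k_t}+2\delta_{3k}^2\big)\le\sqrt{k_t}/4
 \qquad(1\le t\le L),
\end{equation}
then Algorithm~\ref{alg:st} gives $\supp(\hat a)=\supp(a)$ and
$\|\hat a-a\|_2^2\le2\epsilon^2$.
\item Let $a\in\mathbb{Z}^d$, $\|a\|_2^2\le k$, $0<\tau\le1/8$,
$\delta_{2k}\le\tau/4$ and $\epsilon\le\tau/4$. If
\begin{equation}\label{eq:condB}
 \sqrt{k_{t-1}}\,\nu_{k_{t-1},k_t}\le(1-4\tau)\sqrt{k_t}\qquad(1\le t\le L),
\end{equation}
then Algorithm~\ref{alg:rd} gives $\hat a=a$.
\end{enumerate}
In both cases at most $2k$ atoms are stored at any time.
\end{thm}

For $L=1$ and atoms of unit norm, \eqref{eq:condB} reads
$\sqrt k\,\nu_k\le1-4\tau$, which has the form of \eqref{eq:YH}. The term
$2\delta_{3k}^2$ in \eqref{eq:condA} comes from projecting out the atoms
already found, and it does not shrink as the unresolved set shrinks. Our
main theorem shows that no small-memory algorithm avoids its effect on the
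exponent.

\begin{thm}\label{thm:real}
There is an absolute constant $C$ such that the following hold for every
fixed $R>1$.
\begin{enumerate}[a)]
\item If $1\le2L-1\le\log_2k$ and
\[
  n\ge CR^2\,k^{2L/(2L-1)}\ln d,
\]
then Algorithm~\ref{alg:st} recovers $\cS_k(R)$ in $L$ passes with
$O(kn\ln n)$ bits.
\item If $1\le L\le\ln k/(8\ln\ln k)$, $d\ge k^{CL^2}$ and
\[
  n\le k^{2L/(2L-1)}/25,
\]
then every $L$-pass algorithm with at most $d/k^2$ bits fails on $\cS_k(R)$.
\end{enumerate}
\end{thm}

For sign vectors the two bounds meet, including the constant.

\begin{thm}\label{thm:sign}
Fix $L\ge1$ and $\xi\in(0,1)$, and let $m_*=k^{2^L/(2^L-1)}$.
\begin{enumerate}[a)]
\item If $n\ge(2+\xi)m_*\ln d$, then Algorithm~\ref{alg:rd} with a suitable
$\tau=\tau(\xi)$ recovers $\cS_k(1)$ in $L$ passes with $O(kn\ln n)$ bits.
\item If $n\le(2-\xi)m_*\ln d$ and $d\ge k^{50/\xi^2}$, then every $L$-pass
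algorithm with at most $d/k^2$ bits fails on $\cS_k(1)$.
\end{enumerate}
\end{thm}

At the usual number of measurements, the two classes need very different
numbers of passes.

\begin{cor}\label{cor:passes}
Fix $R>1$ and a sufficiently large constant $C_0$, depending on $R$. Let
$n=\lfloor C_0k\ln d\rfloor$ and allow $d/k^2$ bits.
\begin{enumerate}[a)]
\item If $d\ge k^6$, the least number of passes that recovers $\cS_k(1)$ is
$\log_2\log_2k+O(1)$.
\item If $\ln d=\Theta(\ln^3k)$, the least number of passes that recovers
$\cS_k(R)$ lies between $\ln k/(8\ln\ln k)$ and $\log_2k$.
\end{enumerate}
\end{cor}

Some bound on the dynamic range is necessary. Without one, the $k$ passes
that OMP makes under \eqref{eq:YH} cannot be reduced even by one.

\begin{cor}\label{cor:free}
If $d\ge k^7$, then for any $n$, every $(k-1)$-pass algorithm with at most
$d/k^7$ bits fails on the class of all $k$-sparse vectors.
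\end{cor}

\begin{rmk}
The lower bounds cover finite-precision implementations of stagewise OMP,
subspace pursuit, CoSaMP and hard thresholding pursuit, with one pass per
product $\Phi^Tr$. They also cover iterative soft thresholding even when
its iterates are dense, because the $i$th entry of an iterate can be
recomputed from $\phi_i$ and the stored residuals. They concern uniform
recovery, so the bad signal depends on the dictionary. Some memory limit is
needed, since an algorithm that stores $\Phi$ uses only one pass.
\end{rmk}

\section{Conclusion}

We extended the global 2-coherence condition to a chain of conditions, one
for each pass. For wide Gaussian dictionaries read in a fixed order, the
resulting exponents are optimal among all algorithms with at most $d/k^2$
bits. They are $2L/(2L-1)$ for a fixed dynamic range $R>1$ and
$2^L/(2^L-1)$ for sign vectors. Since $\cS_k(1)\subset\cS_k(R)$, the bounds
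for $\cS_k(R)$ agree up to a constant when $L\le2$. For $L\ge3$ a gap of
order $\ln d$ remains. Our lower bounds do not cover algorithms that
shuffle the atoms and update the residual during a pass, such as the one in
\cite{YHT}.

\appendix

Throughout, $k$ is large and $C$ denotes absolute constants. We use the
following standard fact \cite{Ver}. With probability at least
$1-2e^{-u^2/2}$, the singular values of a standard Gaussian $p\times q$
matrix with $p\ge q$ lie within $\sqrt q+u$ of $\sqrt p$.

\begin{proof}[Proof of Lemma~\ref{lem:coh}]
The matrix $(G-I)_{\Omega T}$ is a submatrix of the principal submatrix of
$G-I$ on $\Omega\cup T$, so $\nu_{s,j}\le\delta_{s+j}$.

For a), take $u=2\sqrt{s\ln d}$ and a union bound over all $s$ and all sets
$T$ of size $s$. Except with probability $2\sum_{s\ge1}d^{-s}$, the
singular values of each $\Phi_T$ lie within $h=3\sqrt{s\ln d/n}$ of $1$. If
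$h\le1$, then $\delta_s\le2h+h^2\le3h$.

For b), splitting $T$ into $T\cap\Omega$ and $T\setminus\Omega$ gives
\[
 \nu_{s,j}\le\delta_j+\max_{\Omega\cap T=\emptyset}\|\Phi_\Omega^T\Phi_T\|.
\]
Let the columns of $U$ be an orthonormal basis of the span of
$\Phi_\Omega$. Then
$\|\Phi_\Omega^T\Phi_T\|\le\sqrt{1+\delta_j}\,\|U^T\Phi_T\|$, and
$\sqrt n\,U^T\Phi_T$ is standard Gaussian. There are at most $d^{s+j}$
pairs $(\Omega,T)$. So with probability at least $1-2/d$, all of them
satisfy
\[
 \sqrt n\,\|U^T\Phi_T\|\le\sqrt s+\sqrt j+\sqrt{2(s+j+1)\ln d}
 =(1+o(1))\sqrt{2s\ln d}.
\]
Finally, $\delta_j=o(\sqrt{s\ln d/n})$ by a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
For a list $p$ of admissible positions, let $X[p]$ be the columns at those
positions. Let $\ell$ be the density of $Y$ with respect to $\gamma$. Then
$X$ has density $\Gamma(X)=N^{-K}\sum_p\ell(X[p])$ with respect to
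$\gamma$.

Condition on $Y$ and on the planted positions. If $p$ agrees with these
positions exactly on $J$, then $\ell(X[p])$ has conditional mean $\ell_J$,
where $\ell_\emptyset=1$. Such $p$ form a fraction at most $N^{-|J|}$ of
all lists. Hence
\[
 \E[\Gamma\mid Y]\le\sum_JN^{-|J|}\ell_J .
\]
Except with probability $(1+k^{-2})^k-1=o(1)$, we have $\ell_J\le D^{|J|}$
for all $J$, and the sum is at most $(1+D/N)^k=1+o(1)$. By Jensen's
inequality,
\[
 \int\sqrt\Gamma\,d\gamma=\E\,\Gamma^{-1/2}
 \ge\E\big[(\E[\Gamma\mid Y])^{-1/2}\big]\ge1-o(1).
\]
Thus the Hellinger distance tends to zero, and so does the total variation
distance.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
We may fix the coins. Let $X_t$ be the block of positions reserved for
level $t$, with the leftover positions joined to $X_0$. Each pass reads
$X_L,\dots,X_0$ in turn. Let $p_t$ list the planted positions in $X_t$, put
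$H_t=(p_t,Y_t)$, and let $q_h$ be the law of $X_t$ given $H_t=h$. Given
$(f,H_0,\dots,H_L)$, the blocks are independent with laws $q_{H_t}$.

\emph{Step 1: a large set of blocks says little about $H_t$.}
Let $t\ge1$, let $\cA$ be a set of values of $X_t$ with $\gamma(\cA)>0$,
and put $\lambda_\cA(h)=q_h(\cA)/\gamma(\cA)$. We claim that
\begin{equation}\label{eq:index}
 \E|\lambda_\cA(H_t)-1|\le\sqrt{\frac2N\ln\frac1{\gamma(\cA)}}.
\end{equation}
Draw $X'$ from $\gamma(\cdot\mid\cA)$ and an independent uniform list $p$.
By Bayes' rule, $\lambda_\cA$ is the density of $(p,X'[p])$ with respect to
the law of $H_t$. The $N$ simultaneous cyclic shifts of $p$ select disjoint
sets of columns. Relative entropy with respect to a product measure is
superadditive. So the relative entropies of these $N$ sets add up to at
most that of $X'$, which is $\ln(1/\gamma(\cA))$. Averaging over $p$ and
applying Pinsker's inequality gives \eqref{eq:index}.

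\emph{Step 2: the real transcript.}
Record the state at the end of each block. Given $f$, the dictionaries that
produce a given initial part $\pi$ of this transcript form a product set,
with one factor for each block. Suppose that block $t$ is read next. Let
$\cA$ be its factor, and let $\cA_z\subseteq\cA$ be the part that leads to
state $z$. These sets depend only on $(f,\pi)$. Given
$(f,H_0,\dots,H_L,\pi)$, the next state is $z$ with probability
\[
 P_z=q_{H_t}(\cA_z)/q_{H_t}(\cA).
\]
If the denominator vanishes, let $P$ be an arbitrary fixed distribution.

\emph{Step 3: an ideal transcript.}
Keep the law of $(f,H_0,\dots,H_L)$. In pass $i$, generate the state after
block $t$ from $P$ if $t<i$, and from
\[
 P'_z=\gamma(\cA_z)/\gamma(\cA)
\]
if $t\ge i$. The ideal transcript is generated from
$(f,H_0,\dots,H_{L-1})$, which is independent of $p_L$. So the resulting
output identifies $p_L$ with probability at most $1/N$.

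Couple the two transcripts step by step. Their total variation distance,
jointly with $(f,H_0,\dots,H_L)$, is at most the sum of
$\frac12\E\sum_z|P_z-P'_z|$ over the steps with $t\ge i$. Here the
expectations are taken in the ideal process, and there are at most $L^2$
such steps. Since $P_z\lambda_\cA(H_t)=P'_z\lambda_{\cA_z}(H_t)$ almost
surely, with both sides zero if $P'_z=0$, we have
\begin{equation}\label{eq:step}
 \sum_z|P_z-P'_z|\le|\lambda_\cA(H_t)-1|
 +\sum_zP'_z\,|\lambda_{\cA_z}(H_t)-1|.
\end{equation}
At such a step, $\pi$ has been generated from $(f,H_0,\dots,H_{i-2})$
alone. As $i\le t$, the hypothesis makes $H_t$ independent of $(f,\pi)$.
Hence \eqref{eq:index} applies conditionally on $(f,\pi)$.

The numbers $\gamma(\cA)$ and $\gamma(\cA_z)$ are products of the ideal
conditional probabilities of at most $L$ states, and each state takes at
most $2^B$ values. So $\E\ln(1/\gamma(\cA))$ and
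$\E\sum_zP'_z\ln(1/\gamma(\cA_z))$ are at most $LB$. By Jensen's
inequality, each term on the right of \eqref{eq:step} has mean at most
$\sqrt{2LB/N}$. Summing over the steps proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
In the planted instance, let $g(\Phi)$ be the conditional probability,
given $\Phi$, that the algorithm succeeds or that $a\notin\cS$. By
Lemma~\ref{lem:pass}, $\E g\le\zeta$ for some $\zeta=o(1)$. Hence
$g(\Phi)<\sqrt\zeta$ with probability at least $1-\sqrt\zeta$. For such
$\Phi$, some $a\in\cS$ has success probability below $\sqrt\zeta$. By
Lemma~\ref{lem:hide}, these $\Phi$ also have probability $1-o(1)$ under the
Gaussian law.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Let $T_t$ index the $k_t$ columns of level $t$, and let $x=\alpha_t$ on
$T_t$. Put $v_{L+1}=0$ and $v_t=\alpha_t^2k_t-v_{t+1}$. Since the numbers
$\alpha_t^2k_t$ decrease, $0\le v_t\le\alpha_t^2k_t$. Define a symmetric
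matrix $\Delta$ by
\begin{equation}\label{eq:Delta}
 \Delta_{ii'}=\Delta_{i'i}=-\frac{v_{t+1}}{\alpha_t\alpha_{t+1}k_tk_{t+1}}
 \qquad(i\in T_t,\ i'\in T_{t+1}),
\end{equation}
with all other entries zero. The entries in \eqref{eq:Delta} have magnitude
at most $\varrho_t/\sqrt{k_tk_{t+1}}$. Therefore
\[
 \|\Delta\|\le2\varrho,\qquad\|\Delta_{JJ}\|_F^2\le2\beta|J|
 \quad\text{for every }J .
\]
For $i\in T_t$ with $t\ge1$,
\begin{equation}\label{eq:cancel}
 \big((I+\Delta)x\big)_i=\alpha_t-\frac{v_t+v_{t+1}}{\alpha_tk_t}=0 .
\end{equation}

Let the rows of $Y$ be independent $N(0,I+\Delta)$ vectors. Each level is
then standard Gaussian. For $t\ge1$, the level $Y_t$ is uncorrelated with
$Y_0,\dots,Y_{t-2}$, and with $Yx$ by \eqref{eq:cancel}. All these
variables are jointly Gaussian, so the hypothesis of Lemma~\ref{lem:pass}
holds.

Let $z$ range over the eigenvalues of $\Delta_{JJ}$. A Gaussian integral
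and the inequality $-\ln(1+z)\le-z+z^2/(2(1-|z|))$ give
\[
 \ln\E\,\ell_J^\eta=-\frac n2\sum_z\big(\eta\ln(1+z)+\ln(1-\eta z)\big)
 \le\frac{\eta(1+\eta)n\beta}{2(1-2\varrho)}\,|J| .
\]
By Markov's inequality, $\Pr(\ell_J>D^{|J|})\le k^{-2|J|}$ for
\[
 \ln D=\frac{(1+\eta)n\beta}{2(1-2\varrho)}+\frac2\eta\ln k .
\]
Condition \eqref{eq:budget} gives $kD/N\to0$, so Corollary~\ref{cor:crit}
applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
a) Write $\delta=\delta_{3k}$ and $T=\supp(a)\setminus\Lambda$. Suppose
that $|\Lambda|\le2k$ and $|T|\le k_{t-1}$ before pass $t$, as is the case
for $t=1$. Let $P$ be the orthogonal projection onto the span of
$\Phi_\Lambda$. For $\Omega$ disjoint from $\Lambda$ with $|\Omega|=k_t$,
\[
 \Phi_\Omega^Tr-a_\Omega=(G-I)_{\Omega T}a_T
 -G_{\Omega\Lambda}G_{\Lambda\Lambda}^{-1}G_{\Lambda T}a_T
 +\Phi_\Omega^T(I-P)w .
\]
We have $\|G_{\Omega\Lambda}\|\le\delta$, $\|G_{\Lambda T}\|\le\delta$ and
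$\|G_{\Lambda\Lambda}^{-1}\|\le2$. So \eqref{eq:condA} yields
\[
 \|\Phi_\Omega^Tr-a_\Omega\|_2\le\sqrt{k_t}/4+\sqrt{3/2}\,\epsilon
 <\sqrt{k_t}/2 .
\]
Hence fewer than $k_t$ indices $i\notin\Lambda$ satisfy
$|\langle r,\phi_i\rangle-a_i|\ge1/2$. Every wrongly selected atom and
every missed atom satisfies this inequality. After the pass we therefore
have $|T|<k_t$ and $|\Lambda|\le k+\sum_{i=1}^t(k_i-1)\le2k$.

After pass $L$, $\supp(a)\subseteq\Lambda$. The least squares error is then
$\|\Phi_\Lambda^\dagger w\|_2\le\sqrt2\,\epsilon<1/2$, so the last step
keeps exactly $\supp(a)$.

b) Let $e=a-\hat a$, $s=k_{t-1}$, $j=k_t$ and $\delta=\delta_{2k}$. Suppose
that $\|e\|_2^2\le s$ before pass $t$. Then $e$ is $s$-sparse, because it
is an integer vector, and $r=\Phi e+w$. If $W$ contained $s$ indices
outside $\supp(e)$, we would have
\[
 \tau\sqrt s\le\delta\sqrt s+\sqrt{1+\delta}\,\epsilon\le\tfrac34\tau\sqrt s,
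\]
which is false. So $|W\cup\supp(e)|\le2s$.

Let $T=\supp(e)\setminus W$. For $i\in T$ we have
$|\langle r,\phi_i\rangle-e_i|\ge(1-\tau)|e_i|$. Thus every
$\Omega\subseteq T$ with $|\Omega|\le j$ satisfies
\[
 (1-\tau)\|e_\Omega\|_2\le\nu_{s,j}\sqrt s+\tau/2\le(1-3.5\tau)\sqrt j .
\]
This rules out $|\Omega|=j$. Hence $|T|<j$ and
$\|e_T\|_2\le(1-2.5\tau)\sqrt j$. Next,
\[
 \|\Phi_W^\dagger r-e_W\|_2
 \le\frac{\delta}{1-\delta}\|e_T\|_2+\frac{\epsilon}{\sqrt{1-\delta}}
 \le\tau\sqrt j .
\]
Rounding at most doubles the distance to an integer vector. So the new
error has norm at most $(1-2.5\tau+2\tau)\sqrt j<\sqrt j$. After pass $L$
it is an integer vector of norm less than one, and so it is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real} a)]
We first deal with finite precision. Round each entry of an arriving atom
to a multiple of $n^{-3}$, and run the algorithm on the rounded dictionary.
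On the event of Lemma~\ref{lem:coh} a), this changes each $\delta_s$ and
$\nu_{s,j}$ with $s,j\le3k$ by $O(n^{-2})$. It also adds a perturbation
with $\epsilon\le1/n$. Storing $2k$ rounded atoms and their indices takes
$O(kn\ln n)$ bits. With $m=n/(100\ln d)$, the rounded dictionary satisfies
\begin{equation}\label{eq:profile}
 \delta_s\le\sqrt{s/m}\qquad(s\le3k).
\end{equation}

Put $\theta=k^{-1/(2L-1)}\le1/2$ and $k_t=\lceil k\theta^{2t-1}\rceil$ for
$1\le t\le L$. Then $k_L=1$ and $\sum_{t\ge1}(k_t-1)\le k$. If
$C\ge2\cdot10^4$, then $k/m\le\theta/(200R^2)$. Hence
$2\delta_{3k}^2\le0.03\,\theta/R$. Also
$\nu_{k_{t-1},k_t}\le\sqrt{2k_{t-1}/m}$.

For $t=1$, the left side of \eqref{eq:condA} is at most
$0.13\sqrt{k\theta}\le\sqrt{k_1}/4$. For $t\ge2$ we have
$k_{t-1}\le2k\theta^{2t-3}\le2k\theta$, so the left side is at most
\[
 \sqrt{2k\theta^{2t-3}}\,\big(\sqrt{0.02}+0.03\big)\theta
 \le\tfrac14\sqrt{k\theta^{2t-1}} .
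\]
Theorem~\ref{thm:det} a) now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real} b)]
We use a ladder whose correlations are too strong to be hidden by
Lemma~\ref{lem:ladder}. We offset them by opposite correlations inside the
span of further support atoms, whose coefficients absorb the change.

An algorithm may discard rows, so we can assume that
$n=\lfloor k^{2L/(2L-1)}/25\rfloor$. The bound on $L$ then gives
\begin{equation}\label{eq:range}
 k\ln^4k/26\le n\le k^2,\qquad L^2k\ln k=o(n).
\end{equation}

\emph{Step 1: construction.}
Put $\kappa=\lfloor k/3\rfloor$ and $q=\lceil8n/\kappa\rceil$, so that
$q\le25n/k\le k^{1/(2L-1)}$. Let $k_0=\kappa$ and $k_t=q^{2(L-t)}$ for
$1\le t\le L$. Then
\begin{equation}\label{eq:k1}
 nk_1\le k^2/25\le\kappa^2,\qquad \kappa+k_0+\dots+k_L\le k .
\end{equation}
Let $\Delta$ be the matrix \eqref{eq:Delta} for these sizes, with all
$\alpha_t=1$. Write $\Delta=\Delta_0+\Delta_1$, where $\Delta_0$ holds the
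entries between $T_0$ and $T_1$. Then
$\|\Delta_0\|\le\sqrt{k_1/\kappa}=o(1)$ and $\|\Delta_1\|\le2/q$. Define
\[
 \Delta'=\Delta_0-\frac{n-\kappa}{\kappa}\,\Delta_1 .
\]
Both $\Delta$ and $\Delta'$ have norm at most $1/2$, and
\begin{equation}\label{eq:offset}
 \kappa\Delta'+(n-\kappa)\Delta=n\Delta_0 .
\end{equation}

Let $A$ be a standard Gaussian $n\times\kappa$ matrix, let $V$ be its
column space, and let $P$ be the orthogonal projection onto $V$. Given $A$,
take orthonormal bases of $V$ and $V^\perp$. In these coordinates, let $Y$
have independent rows, with law $N(0,I+\Delta')$ in $V$ and
$N(0,I+\Delta)$ in $V^\perp$. We plant the columns of $A$ and $Y$, counting
those of $A$ in level $0$. With $\mathbf 1$ denoting an all-ones vector,
set
\[
 \frac{2\sqrt n}{1+R}\,f=A\mathbf 1+(I-P)Y\mathbf 1
 =A(\mathbf 1-A^\dagger Y\mathbf 1)+Y\mathbf 1 .
\]

\emph{Step 2: amplitudes and independence.}
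Given $A$, the vector $A^\dagger Y\mathbf 1$ is centered Gaussian with
covariance at most $2k(A^TA)^{-1}$. With probability $1-o(1)$ this is at
most $(4k/n)I$. By \eqref{eq:range},
$\|A^\dagger Y\mathbf 1\|_\infty\to0$ in probability. So all coefficients
are $(1+o(1))(1+R)/2$, and $a\in\cS_k(R)$ with probability $1-o(1)$.

Given $A$, the pair $(Y,f)$ is jointly Gaussian and each $Y_t$ has law
$\gamma$. For $t\ge1$, the level $Y_t$ is uncorrelated with
$Y_0,\dots,Y_{t-2}$, and with $(I-P)Y\mathbf 1$ by \eqref{eq:cancel}. Hence
$Y_t$ is independent of $(A,f,Y_0,\dots,Y_{t-2})$, which verifies the
hypothesis of Lemma~\ref{lem:pass}.

\emph{Step 3: a formula for $\ell_J$.}
Let $J$ contain $j$ columns $A_J$ of $A$ and meet $l$ of the sets
$T_0,\dots,T_L$. If $l=0$ then $\ell_J=1$, so let $l\ge1$. Let the columns
of $U$ be the normalized indicator vectors of the nonempty sets
$J\cap T_t$, and put
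\[
 E=U^T\Delta U,\qquad E'=U^T\Delta'U,\qquad E_0=U^T\Delta_0U .
\]
Then $\|E\|\le1/2$ and $\|E'\|\le1/2$. By \eqref{eq:k1},
$\|E_0\|_F^2\le2|J|k_1/\kappa^2\le2|J|/n$.

A vector supported in $J$ and orthogonal to the columns of $U$ has zero sum
on each $T_t$, so $\Delta$ and $\Delta'$ annihilate it. The corresponding
orthonormal combinations of the columns of $Y$ are standard Gaussian and
independent of $(A,YU)$. Since $A_J$ has law $\gamma$, it follows that
$\ell_J$ is the conditional density of $YU$ given $A_J$, with respect to
$\gamma$.

Put $\omega=n-j\ge n/2$. Given $A_J$, let $Z\in\mathbb{R}^{j\times l}$ and
$Z'\in\mathbb{R}^{\omega\times l}$ be the coordinates of $YU$ in
orthonormal bases of the span of $A_J$ and of its orthogonal complement.
These two matrices are independent, and the rows of $Z$ are independent
$N(0,I+E')$ vectors. The remaining part of $V$ is a uniformly distributed
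subspace of that complement. So the law of $Z'$, like $\gamma$, is
invariant under orthogonal maps acting on the left. With $S=Z'^TZ'$, we
obtain
\begin{equation}\label{eq:factor}
 \ell_J=\ell^Z\,\frac{\psi(S)}{\mathcal W_\omega(S)} .
\end{equation}
Here $\ell^Z$ is the density of $Z$ with respect to $\gamma$, $\psi$ is the
Lebesgue density of $S$, and $\mathcal W_\omega$ is the $l\times l$ Wishart
density with $\omega$ degrees of freedom and scale $I$.

The matrix $S$ is the sum of two independent Wishart matrices. One has
$\kappa-j$ degrees of freedom and scale $I+E'$, and the other has
$n-\kappa$ degrees of freedom and scale $I+E$. By \eqref{eq:offset},
\begin{equation}\label{eq:mean}
 \E S=\omega I+nE_0-jE' .
\end{equation}

\emph{Step 4: estimates.}
The Wishart density is \cite{Muir}
\[
 \mathcal W_\omega(S)=\frac{(\det S)^{(\omega-l-1)/2}\,e^{-\tr S/2}}
 {2^{\omega l/2}\,\pi^{l(l-1)/4}\prod_{i=0}^{l-1}\Gamma((\omega-i)/2)} .
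\]
Stirling's formula gives
$\ln\Gamma((\omega-i)/2)=\frac\omega2\ln\frac\omega2-\frac\omega2
+O(l\ln\omega)$ for $i<l$. Hence, for $I+Q$ positive definite,
\[
 \ln\mathcal W_\omega\big(\omega(I+Q)\big)
 =\frac{\omega-l-1}{2}\ln\det(I+Q)-\frac\omega2\tr Q+O(l^2\ln\omega).
\]
Using $\ln(1+z)\le z$ and $z>-1$ for the eigenvalues of $Q$, we get
$\sup\mathcal W_\omega\le\omega^{Cl^2}$. The same bound holds with
$n-\kappa$ in place of $\omega$. Passing to scale $I+E$ multiplies the
supremum by $\det(I+E)^{-(l+1)/2}$, and convolution does not increase it.
Therefore $\sup\psi\le n^{Cl^2}$. Using $\ln(1+z)\ge z-z^2$ for
$|z|\le1/2$, we conclude that
\begin{equation}\label{eq:wish}
 \ln\frac{\psi(S)}{\mathcal W_\omega(S)}
 \le\frac{\|S-\omega I\|_F^2}{2\omega}+CL^2\ln k
 \qquad\text{if }\|S-\omega I\|\le\omega/2 .
\end{equation}
The Gaussian density formula also gives
$\ln\ell^Z\le jl+\frac12\|Z\|_F^2$.

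Each entry of $S$ is a sum of at most $n$ independent products of two
centered Gaussian variables of variance at most $3/2$. Moreover,
$\|Z\|_F^2$ is dominated by $\frac32\chi^2_{jl}$. Let $u=5|J|\ln k$, which
is at most $n$ by \eqref{eq:range}. By Bernstein's inequality \cite{Ver},
except with probability $(2l^2+1)e^{-u}\le k^{-2|J|}$, every entry of
$S-\E S$ has magnitude at most $C\sqrt{nu}$ and $\|Z\|_F^2\le C(jl+u)$. On
this event, \eqref{eq:mean} gives
\[
 \|S-\omega I\|_F^2\le3\big(2n|J|+j^2l+Cl^2nu\big)\le CL^2n|J|\ln k .
\]
By \eqref{eq:range} this is $o(n^2)$, so \eqref{eq:wish} applies. Then
\eqref{eq:factor} yields $\ln\ell_J\le C_1L^2|J|\ln k$ with an absolute
constant $C_1$.

Thus the hypothesis of Lemma~\ref{lem:hide} holds with $D=k^{C_1L^2}$,
provided that $d\ge k^{(C_1+3)L^2}$. Finally,
$L^5B/N\le2L^5/k\to0$, and Corollary~\ref{cor:crit} completes the proof.
\end{proof}

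\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Put $u_t=k^{(2^L-2^t)/(2^L-1)}$. Then $u_0=k$, $u_L=1$ and
$u_t=u_{t-1}^2/m_*$. Let $k_t=\lceil u_t\rceil$. Since $L$ is fixed,
$k_t=(1+o(1))u_t$ and $k_t=o(k_{t-1})$.

a) By Lemma~\ref{lem:coh}, with probability $1-o(1)$ we have
$\delta_{2k}=o(1)$ and
\[
 k_{t-1}\,\nu_{k_{t-1},k_t}^2\le(1+o(1))\frac{2k_{t-1}^2\ln d}{n}
 \le\frac{2+o(1)}{2+\xi}\,k_t\qquad(1\le t\le L).
\]
Choose $\tau\le1/8$ with $(1-4\tau)^2>2/(2+\xi)$. Round the atoms as in the
proof of Theorem~\ref{thm:real} a), and apply Theorem~\ref{thm:det} b).

b) Replace $k_0$ by $k-k_1-\dots-k_L=(1-o(1))k$. Apply
Lemma~\ref{lem:ladder} with all $\alpha_t=1$ and $\eta=\xi/4$. Here
$\varrho=o(1)$ and $\beta=\max_tk_{t+1}/k_t^2=(1+o(1))/m_*$. The left side
of \eqref{eq:budget} is therefore at least
\[
 \frac\xi4\ln d-\frac{10}{\xi}\ln k\ge\frac{2.5}{\xi}\ln k,
\]
which tends to infinity.
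\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:passes}]
In both parts, $kn\ln n=o(d/k^2)$, so the two algorithms meet the memory
limit.

a) Let $L=\lceil\log_2\log_2(2k)\rceil$, so that $m_*\le2k$. Take $u_t$ and
$k_t=\lceil u_t\rceil$ as in the previous proof. For large $C_0$,
\eqref{eq:profile} holds with $m\ge4096k$. Then $\delta_{2k}\le1/32$ and
\[
 k_{t-1}\,\nu_{k_{t-1},k_t}^2\le2k_{t-1}^2/m\le8u_tm_*/m\le k_t/4 .
\]
So Theorem~\ref{thm:det} b) applies with $\tau=1/8$.

For the converse, let $\mu=8C_0k$, and let $L$ be the largest integer with
$\mu^{2^{-L}}\ge2^{10}C_0$. Then $L=\log_2\log_2k-O(1)$. Put $k_L=1$ and
$k_{t-1}=\lceil\sqrt{\mu k_t}\,\rceil$. By induction,
\[
 k_t\le4\mu^{1-2^{t-L}}\le k/32\le\mu/256 .
\]
Hence $k_t/k_{t-1}\le\sqrt{k_t/\mu}\le1/16$ and $\sum_tk_t\le k$. With all
$\alpha_t=1$ we get $\varrho\le1/4$ and $\beta\le1/\mu$. For $\eta=1$, the
left side of \eqref{eq:budget} is at least $\frac34\ln d-4\ln k$, which
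tends to infinity. So Lemma~\ref{lem:ladder} applies.

b) For the upper bound, take the largest $L$ allowed in
Theorem~\ref{thm:real} a). Then $k^{2L/(2L-1)}\le4k$. For the lower bound,
take $L=\lfloor\ln k/(8\ln\ln k)\rfloor$. Then $L^2\ln k=o(\ln d)$ and
$n\le k\ln^4k/25\le k^{2L/(2L-1)}/25$, so Theorem~\ref{thm:real} b)
applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Apply Lemma~\ref{lem:ladder} with $L=k-1$, all $k_t=1$,
$\alpha_t=(4\sqrt n)^{L-t}$ and $\eta=1$. Then $\varrho\le1/4$,
$n\beta=1/16$ and $L^5Bk/d\le1/k$. Condition \eqref{eq:budget} holds
because $d\ge k^7$.
\end{proof}

\end{document}
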